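# A Short Proof of the Characterization of Weak Mixability

Claude

*Autonomous unpublished manuscript*

## Abstract

Kalnishkan and Vyugin proved that a game allows a learner to match the best expert up to an additive term $o(n)$ exactly when the real part of its set of superpredictions is convex. This paper gives a short, self-contained proof for any finite set of outcomes. Bounded and unbounded games are handled by one strategy, which truncates the experts' losses on trial $t$ at the level $t^{1/4}$ and applies regret matching. The strategy has no learning rate and never restarts. Its analysis needs only a finite subcover and Pythagoras' theorem.

## Contents

1. Introduction
2. Preliminaries
3. Weak Mixability
4. Proof: "Only If" Part
5. Proof: "If" Part
6. Computability Issues

## 1 Introduction

In prediction with expert advice, a learner forecasts outcomes $\omega_1,\omega_2,\ldots$ one at a time, after hearing the forecasts of $N$ experts. Every forecast is charged a loss. The learner wants its total loss to stay close to that of the best expert.

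For mixable games, Vovk's Aggregating Algorithm [Vov90, Vov98] keeps the learner's excess loss below a constant. Kalnishkan and Vyugin [KV03] asked when the excess over $n$ trials can be kept within $o(n)$. They called such games weakly mixable and characterized them by a convexity condition, which we state in Sect. 3. Their report treats two outcomes, and its later versions [KV05, KV08] treat finitely many.

The difficult direction is that convexity suffices even when losses are unbounded or infinite. The proof in [KV03] has three stages:

1. Bounded games are handled by the Weak Aggregating Algorithm, an exponential weighting scheme with a varying learning rate.
2. An unbounded game is approximated by bounded games.
3. The algorithm is restarted on longer and longer blocks with better and better approximations. The block lengths and accuracies depend on the game and must satisfy six conditions.

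The simplest complete proof known to us is that of [KV08]. It shortens the first stage, carries out the second by compactness, and keeps the restarts.[^1] Chernov and Zhdanov [CZ10, Theorem 2] give a short treatment of the first stage, using Hoeffding's lemma and a concavity step for each change of learning rate. Their theorem assumes bounded losses.

The proof in Sect. 5 is not divided into these stages. The earlier approach chooses an accuracy of approximation and then has to wait until the resulting loss bound, which may be huge, becomes affordable. We choose the loss bound first, as $t^{1/4}$ in every game, and accept whatever accuracy it gives. The errors tend to zero, so their sum is $o(n)$, and their rate of decay never matters. We also truncate the *losses* and leave the experts' predictions alone. This removes the auxiliary games, the blocks, the six conditions and the need for a separate theorem on bounded games. Sect. 6 checks that the strategy can be run in polynomial time.

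The contribution is this arrangement. The ingredients are known:

- The argument of Sect. 4 and the covering argument in Lemma 1 are essentially those of [KV08].
- The weights are those of regret matching [HMC00], in Tammelin's thresholded form [Tam14]. Their quadratic analysis goes back to Blackwell [Bla56]; see also [CBL06, Sect. 2.1].
- Turning a vector of losses into a prediction by a minimax rule is standard for the Aggregating Algorithm [Vov01].
- Slowly growing loss bounds appear in [PH05, AAGO06], and experts truncated at a power of time appear in [GO07].

No result from these works is assumed below.

[^1]: The description of the proofs in [KV08] is from memory. None of the mathematics below depends on it.

## 2 Preliminaries

### 2.1 On-line Prediction

A *game* $\mathfrak G=\langle\Omega,\Gamma,\lambda\rangle$ consists of a non-empty finite set $\Omega$ of outcomes, a non-empty compact space $\Gamma$ of predictions, and a continuous loss function $\lambda:\Omega\times\Gamma\to[0,+\infty]$. The setting of [KV03] is $\Omega=\{0,1\}$.

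We keep the non-degeneracy assumption of [KV03]: whenever $\lambda(\omega,\gamma)=+\infty$, the prediction $\gamma$ is a limit of predictions whose loss on $\omega$ is finite.[^2] Thus each set $\{\gamma\mid\lambda(\omega,\gamma)<+\infty\}$ is open and dense. Call a prediction *finite* if its loss is finite on every outcome. A finite intersection of open dense sets is dense, so the finite predictions are dense in $\Gamma$.

[^2]: In [KV03] the losses along the approximating sequence are required to tend to $+\infty$. They must be understood to be finite, since otherwise a constant sequence would qualify. The theorem fails without the assumption. If there are just two predictions, with losses $(0,+\infty)$ and $(+\infty,0)$, then the real part defined in Sect. 2.3 is empty and hence convex. Yet the first outcome can give the learner infinite loss and an expert zero loss.

### 2.2 Expert Advice

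On trial $t=1,2,\ldots$ the experts $\mathcal E^{(1)},\ldots,\mathcal E^{(N)}$ announce $\gamma^{(1)}_t,\ldots,\gamma^{(N)}_t\in\Gamma$. A *merging strategy* $\mathfrak M$ then announces $\gamma_t\in\Gamma$, which may depend on everything seen so far. Finally the outcome $\omega_t$ is revealed. The total losses after $n$ trials are

$$
\mathrm{Loss}_{\mathfrak M}(n)=\sum_{t=1}^n\lambda(\omega_t,\gamma_t),\qquad
\mathrm{Loss}_{\mathcal E^{(i)}}(n)=\sum_{t=1}^n\lambda\bigl(\omega_t,\gamma^{(i)}_t\bigr).
$$

### 2.3 Superpredictions

Write $\lambda_\gamma$ for the vector $(\lambda(\omega,\gamma))_{\omega\in\Omega}$. Inequalities between vectors are coordinatewise. So are the operations $x+c$, $\min(x,c)$ and $\max(x,c)$ for a vector $x$ and a number $c$.

The set of *superpredictions* is

$$
S=\{x\in[0,+\infty]^\Omega\mid \lambda_\gamma\le x\text{ for some }\gamma\in\Gamma\},
$$

and its *real part* is $S\cap\mathbb R^\Omega$. For $x\in\mathbb R^\Omega$ put

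$$
d(x)=\min_{\gamma\in\Gamma}\,\max_{\omega\in\Omega}\bigl(\lambda(\omega,\gamma)-x(\omega)\bigr).
$$

The minimum is attained by compactness, and it is a real number because finite predictions exist. Hence, for every real $c$,

$$
d(x)\le c\iff x+c\in S. \tag{1}
$$

## 3 Weak Mixability

A game is *weakly mixable* if there are a merging strategy $\mathfrak M$ and real functions $f_N(n)=o(n)$, one for each $N$, such that

$$
\mathrm{Loss}_{\mathfrak M}(n)\le\mathrm{Loss}_{\mathcal E^{(i)}}(n)+f_N(n)
$$

for every pool of $N$ experts, every sequence of outcomes, and all $i$ and $n$.

**Theorem 1** (Kalnishkan and Vyugin). *A game is weakly mixable if and only if $S\cap\mathbb R^\Omega$ is convex.*

**Remark 1.** The definition printed in [KV03] does not display the dependence of $f$ on $N$, although the bound in Theorem 3 there does. The dependence is unavoidable. In the absolute-loss game, where $\Omega=\{0,1\}$, $\Gamma=[0,1]$ and $\lambda(\omega,\gamma)=|\omega-\gamma|$, the learner can be forced to lose $n/2$. Among $2^n$ experts, one for each binary string, some expert loses nothing.

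The two implications are proved in Sects. 4 and 5.

## 4 Proof: "Only If" Part

Two experts who never change their predictions are enough.

**Theorem 2.** *Suppose that $S\cap\mathbb R^\Omega$ is not convex. Then there are $\delta>0$ and two experts, each repeating one finite prediction, such that for every merging strategy $\mathfrak M$ some sequence of outcomes gives*

$$
\mathrm{Loss}_{\mathfrak M}(n)\ge\min_{i=1,2}\mathrm{Loss}_{\mathcal E^{(i)}}(n)+\delta n\qquad\text{for all }n.
$$

*Proof.* Take $u,v\in S\cap\mathbb R^\Omega$ and $\theta\in(0,1)$ such that $m=\theta u+(1-\theta)v\notin S$. By (1), $\delta=d(m)$ is positive. Let the experts repeat predictions whose loss vectors are at most $u$ and $v$, respectively.

By the definition of $d$, whatever $\gamma_t$ is, there is an outcome $\omega_t$ with $\lambda(\omega_t,\gamma_t)\ge m(\omega_t)+\delta$. On these outcomes

$$
\mathrm{Loss}_{\mathfrak M}(n)\ge\theta\,\mathrm{Loss}_{\mathcal E^{(1)}}(n)+(1-\theta)\,\mathrm{Loss}_{\mathcal E^{(2)}}(n)+\delta n,
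$$

and a weighted average of two numbers is at least the smaller one. $\square$

## 5 Proof: "If" Part

### 5.1 Truncating the Losses

A loss vector truncated at a level $L\ge0$ need not be a superprediction. Let

$$
\varepsilon(L)=\sup_{\gamma\in\Gamma}\,\max\bigl(d(\min(\lambda_\gamma,L)),\,0\bigr).
$$

Since $d$ is non-increasing in each coordinate, $\varepsilon$ is non-increasing and $\varepsilon(L)\le d(0)<+\infty$. By (1),

$$
\min(\lambda_\gamma,L)+\varepsilon(L)\in S\cap\mathbb R^\Omega\qquad\text{for all }\gamma\in\Gamma. \tag{2}
$$

**Lemma 1.** *In every game, $\varepsilon(L)\to0$ as $L\to+\infty$.*

*Proof.* Fix $c>0$. For each finite prediction $\beta$ consider the open set

$$
U_\beta=\{\gamma\in\Gamma\mid\lambda(\omega,\beta)<\lambda(\omega,\gamma)+c\ \text{ for all }\omega\}.
$$

These sets cover $\Gamma$. Indeed, given $\gamma$, the inequalities with a finite right-hand side hold for all $\beta$ in a neighbourhood of $\gamma$. This neighbourhood contains a finite $\beta$, which satisfies the remaining inequalities automatically.

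Choose a finite subcover, and let $L$ be the largest loss of any $\beta$ used in it. For every $\gamma$, one of these $\beta$ satisfies both $\lambda_\beta\le\lambda_\gamma+c$ and $\lambda_\beta\le L$. Hence $\lambda_\beta\le\min(\lambda_\gamma,L)+c$, and so $\varepsilon(L)\le c$. $\square$

### 5.2 The Merging Strategy

Fix truncation levels $L_1,L_2,\ldots\ge0$. The strategy maintains a non-negative vector $R_t\in\mathbb R^N$. In the pseudo-code, $i$ runs from $1$ to $N$.

(1) $R_0:=0$
(2) `FOR` $t=1,2,\ldots$
(3) $\quad p_t:=R_{t-1}\big/\sum_jR^{(j)}_{t-1}$ `(uniform weights if` $R_{t-1}=0$`)`
(4) $\quad$ `read` $\gamma_t^{(i)}$ `and put` $x^{(i)}_t:=\min\bigl(\lambda_{\gamma_t^{(i)}},L_t\bigr)$
(5) $\quad x_t:=\sum_ip^{(i)}_tx^{(i)}_t$
(6) $\quad$ `output` $\gamma_t$ `such that` $\lambda_{\gamma_t}\le x_t+d(x_t)$
(7) $\quad$ `observe` $\omega_t$ `and put` $r^{(i)}_t:=x_t(\omega_t)-x^{(i)}_t(\omega_t)$
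(8) $\quad R_t:=\max(R_{t-1}+r_t,\,0)$
(9) `END FOR`

In step 6, any minimizer in the definition of $d(x_t)$ will do. The strategy does not need to know the function $\varepsilon$.

**Theorem 3.** *If $S\cap\mathbb R^\Omega$ is convex, then for all experts and outcomes, and all $i$ and $n$, this strategy $\mathfrak M$ satisfies*

$$
\mathrm{Loss}_{\mathfrak M}(n)\le\mathrm{Loss}_{\mathcal E^{(i)}}(n)+\sqrt{N\sum_{t=1}^nL_t^2}+\sum_{t=1}^n\varepsilon(L_t).
$$

*Proof.* By (2), each vector $x^{(i)}_t+\varepsilon(L_t)$ lies in $S\cap\mathbb R^\Omega$. By convexity, so does their weighted average $x_t+\varepsilon(L_t)$. Thus $d(x_t)\le\varepsilon(L_t)$. Truncation does not increase losses, so steps 6 and 7 give

$$
\lambda(\omega_t,\gamma_t)\le x_t(\omega_t)+\varepsilon(L_t)\le\lambda\bigl(\omega_t,\gamma^{(i)}_t\bigr)+r^{(i)}_t+\varepsilon(L_t). \tag{3}
$$

By steps 5 and 7, $\langle p_t,r_t\rangle=0$. Since $R_{t-1}$ is a non-negative multiple of $p_t$, it too is orthogonal to $r_t$. Each coordinate of $r_t$ is a difference of two numbers in $[0,L_t]$. Therefore, in the Euclidean norm,

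$$
\|R_t\|^2\le\|R_{t-1}+r_t\|^2=\|R_{t-1}\|^2+\|r_t\|^2\le\|R_{t-1}\|^2+NL_t^2. \tag{4}
$$

Step 8 also gives $r_t\le R_t-R_{t-1}$, whence

$$
\sum_{t=1}^nr^{(i)}_t\le R^{(i)}_n\le\|R_n\|\le\sqrt{N\sum_{t=1}^nL_t^2}.
$$

Summing (3) over $t$ finishes the proof. $\square$

Now take $L_t=t^{1/4}$. The additive term in Theorem 3 is then at most

$$
f_N(n)=\sqrt N\,n^{3/4}+\sum_{t=1}^n\varepsilon\bigl(t^{1/4}\bigr).
$$

The terms of the sum tend to zero by Lemma 1, so $f_N(n)=o(n)$. This completes the proof of Theorem 1.

**Remark 2.** The dependence on $N$ can be confined to an additive constant. Considering the cases $n\ge N^4$ and $n<N^4$ gives $\sqrt N\,n^{3/4}\le n^{7/8}+N^{7/2}$.

### 5.3 The Rate for Bounded Games

Theorem 1 needs no separate treatment of bounded games. Still, the rate obtained for them in [KV03, Theorem 3] follows from our Theorem 3 by the familiar device of merging experts in pairs.

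**Corollary 1.** *If $\lambda\le L<+\infty$ and $S\cap\mathbb R^\Omega$ is convex, then some merging strategy achieves the additive term $(C\ln N)\sqrt n$, where $C=2\sqrt2\,L/\ln2$.*

*Proof.* Here $\varepsilon(L)=0$, so Theorem 3 with $L_t=L$ merges two experts with the additive term $L\sqrt{2n}$. Place the $N$ experts at the leaves of a binary tree of depth $\lceil\log_2N\rceil\le2\log_2N$. Let each inner node merge its two children, and output the prediction of the root. Adding the bounds along the path to any leaf gives at most $2L\sqrt{2n}\,\log_2N$. $\square$

For bounded games, exponential weights give the better dependence $\sqrt{\ln N}$ on the number of experts [CZ10, Theorem 2].

## 6 Computability Issues

Kalnishkan and Vyugin add that the merging strategy can be made polynomial-time modulo an oracle for $\lambda$. We check this for the present strategy, using two of the abilities granted to the oracle in [KV03, Sect. 7]. It evaluates losses to any precision. Given a vector $x$, it also finds $\gamma$ with $\lambda_\gamma\le x$ if there is one, and we understand it to report failure otherwise. We submit only rational vectors $x$.

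Take $L_t=\lfloor t^{1/4}\rfloor$ and change three steps as follows.

- In step 4, approximate each coordinate of $x^{(i)}_t$ from below, to within $2\cdot2^{-t}$, by a non-negative multiple of $2^{-t}$.
- In step 5, round each coordinate of the weighted average down to a multiple of $2^{-t}$.
- In step 6, submit $x_t+k/t$ to the oracle for $k=0,1,2,\ldots$, and output the first prediction found.

The rounded $x_t$ is at most $3\cdot2^{-t}$ below the $p_t$-average of the exact truncated loss vectors. By (2) and convexity, $x_t+\varepsilon(L_t)+3\cdot2^{-t}\in S$. The search therefore stops with

$$
\frac kt\le\varepsilon(L_t)+3\cdot2^{-t}+\frac1t\le\varepsilon(L_t)+\frac3t,
$$

after at most $t\,d(0)+4$ queries. Thus (3) holds with $\varepsilon(L_t)+3/t$ in place of $\varepsilon(L_t)$.

Rounding the average down gives $\langle R_{t-1},r_t\rangle\le0$, and we still have $|r^{(i)}_t|\le L_t$. So (4) holds with its equality replaced by $\le$. The bound of Theorem 3 grows by at most $3(1+\ln n)$ and remains $o(n)$.

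Finally, the coordinates of $R_t$ are multiples of $2^{-t}$ not exceeding $t^{5/4}$, so they have $O(t)$ bits. Apart from the work of the oracle, trial $t$ takes time polynomial in $t$ and $N$.
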